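\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defini}[thm]{Definition}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof that Minimum-Entropy Couplings Are Order-Preserving up to Relabelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Wang, Wu and Cai showed that every minimum-entropy coupling of two distributions on $n$ points becomes upper triangular, or \emph{order-preserving}, after its rows and columns are suitably permuted. We give a two-paragraph proof. It rests on two facts: Shannon entropy is strictly concave, and a square matrix with zero column sums is singular.
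\end{abstract}

\begin{center}
\begin{minipage}{12.5cm}
{\bf Keywords and phrases}: Shannon entropy, Minimum-entropy coupling, Order-preserving coupling, Strict concavity.

{\bf Mathematics Subject Classification (2020)}: 94A17, 60E15
\end{minipage}
\end{center}

\section{Introduction and statement of the result}

Entropy came to information theory from statistical mechanics, where it quantifies disorder. For a random pair $(X,Y)$ with values in $\cX\times\cX$, $\cX=\{1,\ldots,n\}$, and with distribution matrix $P=(p_{i,j})$, Shannon's \emph{joint entropy} \cite{S} is
\begin{equation}\label{H}
H(P):=-\sum_{i=1}^n\sum_{j=1}^n p_{i,j}\log p_{i,j},\qquad 0\log 0:=0 .
\end{equation}
Since $-x\log x$ is strictly concave on $[0,\infty)$, the function $H$ is strictly concave.

Once the laws of $X$ and $Y$ are fixed, $H(P)$ is largest when $X$ and $Y$ are independent. Making it smallest, which amounts to maximizing their mutual information, is NP-hard \cite{KSS}. One line of work therefore looks for approximations; see \cite{CGV,CKQGK}. Another asks what an exact minimizer looks like. The theorem of Ma, Wang, Wu and Cai \cite{MWWC} answers that the two alphabets can always be relabelled so that $X\le Y$ almost surely. Our purpose is to simplify its proof.

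Let $\cP_n$ be the set of probability distributions on $\cX$, zero masses being allowed. For $\bp,\bq\in\cP_n$, let $\cC(\bp,\bq)$ be the set of \emph{couplings} of $\bp$ and $\bq$, that is, of nonnegative $n\times n$ matrices with row sums $\bp$ and column sums $\bq$. This set is nonempty and compact, so the problem
\begin{equation}\label{opt}
\tilde P\in\cC(\bp,\bq),\qquad H(\tilde P)=\inf_{P\in\cC(\bp,\bq)}H(P)
\end{equation}
has a solution, called a \emph{minimum-entropy coupling}.

Write $P\sim Q$ if $Q$ arises from $P$ by a permutation of the rows and a permutation of the columns. In that case $H(P)=H(Q)$. As in \cite{MWWC}, let $\cC_e(\bp,\bq)$ consist of all matrices equivalent to a member of $\cC(\bp,\bq)$. It is unchanged when $\bp$ or $\bq$ is rearranged. The minimizers of $H$ on $\cC_e(\bp,\bq)$ are exactly the matrices equivalent to solutions of \eqref{opt}.

\begin{defini}\label{def}
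A matrix $P\in\cC_e(\bp,\bq)$ is \emph{order-preserving} if $p_{i,j}=0$ whenever $i>j$. Equivalently, $\mathbb P(X\le Y)=1$ when $(X,Y)$ has law $P$. The set of these matrices is denoted by $\cO(\bp,\bq)$.
\end{defini}

\begin{thm}[{\cite[Theorem 1.4]{MWWC}}]\label{main}
Let $n\ge2$ and $\bp,\bq\in\cP_n$. For every minimizer $\tilde P$ of $H$ on $\cC(\bp,\bq)$, and hence for every minimizer $\tilde P$ on $\cC_e(\bp,\bq)$, there is $\hat P\in\cO(\bp,\bq)$ with $\tilde P\sim\hat P$.
\end{thm}

\begin{rema}
The conclusion holds only up to $\sim$, as the second sentence of \cite[Theorem 1.4]{MWWC} specifies. For $\bp=\bq=(\frac12,\frac12)$, the antidiagonal coupling is a minimizer and is not upper triangular.
\end{rema}

\begin{rema}[Earlier proofs]
The proof in \cite{MWWC} starts from an entropy inequality for $2\times2$ matrices. It applies this inequality repeatedly to empty the row or the column of a largest entry, and then runs an induction with two cases.

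A shorter route is available from known results. Minimizers are extreme points of $\cC(\bp,\bq)$ \cite[Section 3.1]{KSS}. The bipartite graph of positive entries of an extreme point is a forest, because one could otherwise perturb with alternating signs around a cycle; see \cite[Proposition 2.2]{V} for this classical argument. For minimum-entropy couplings the forest property is in \cite[Lemma 5.3]{CKQGK} and \cite[Theorem 2.3]{MWWC2}. One then reaches triangular form by removing leaves, a column leaf going to the front and a row leaf to the bottom.

The proof below needs no $2\times2$ inequality, no graph, no search for a cycle or a leaf, and no distinction between a row case and a column case. One singular matrix does this work, and none of the results just cited is used.
\end{rema}

\begin{rema}[Sources of the ideas]
The statement of Lemma~\ref{col} also follows from the forest property; what we offer is its direct proof. Perturbing a minimizer in two opposite directions is the standard use of strict concavity, as in \cite{KSS}. The alternative ``some column has at most one nonzero entry, or the rows add up to zero'' is borrowed from the textbook proof that incidence matrices of directed graphs are totally unimodular; see \cite[Chapter 19]{Sch}. Successive removal of lines with a single entry goes back at least to Dantzig's work on the transportation problem \cite{D}.
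\end{rema}

\section{A local perturbation lemma}

\begin{lemma}\label{col}
If $P$ minimizes $H$ on $\cC(\bp,\bq)$, then every square submatrix of $P$ has a column with at most one positive entry.
\end{lemma}

\begin{proof}
Suppose that some square submatrix, with rows $I$ and columns $J$, has at least two positive entries in every column. Form a matrix $U=(u_{i,j})_{i\in I,\,j\in J}$ by putting, in each column, $+1$ at the position of one positive entry, $-1$ at the position of another, and $0$ elsewhere. The rows of the square matrix $U$ add up to zero, so $Ut=0$ for some real vector $t\ne0$. Define the $n\times n$ matrix $D=(d_{i,j})$ by
\[
d_{i,j}=u_{i,j}\,t_j\quad\text{on } I\times J,\qquad d_{i,j}=0\quad\text{elsewhere}.
\]
Its columns sum to zero because those of $U$ do, and its rows sum to zero because $Ut=0$. Also $D\neq0$ because $t\ne0$, and $D$ vanishes wherever $P$ does. For small $\varepsilon>0$, therefore, $P+\varepsilon D$ and $P-\varepsilon D$ are distinct members of $\cC(\bp,\bq)$. Strict concavity and minimality give
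\[
H(P)>\tfrac12H(P+\varepsilon D)+\tfrac12H(P-\varepsilon D)\ge H(P),
\]
a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{main}]
The conclusion of Lemma~\ref{col} is unaffected by permuting rows and columns, so it holds for every matrix equivalent to $\tilde P$. Suppose that the first $m$ columns of such a matrix vanish below the diagonal, where $0\le m<n$; for $m=0$ this is no condition. The square block with rows and columns $m+1,\ldots,n$ has a column with at most one positive entry. Exchange that column with column $m+1$, and exchange the row of that entry, if there is one, with row $m+1$. The first $m$ columns do not change, since they are zero in rows $m+1,\ldots,n$, and now column $m+1$ also vanishes below the diagonal. After $n$ steps we have an upper triangular matrix $\hat P\sim\tilde P$.
\end{proof}

Proposition 1.3 and Theorem 3.2 of \cite{MWWC} follow at once.

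\begin{corol}
Let $n\ge2$ and $\bp,\bq\in\cP_n$. There is $\hat P\in\cO(\bp,\bq)$ such that $H(\hat P)\le H(P)$ for all $P\in\cC_e(\bp,\bq)$. The inequality is strict whenever $P$ is not equivalent to an order-preserving matrix.
\end{corol}

\begin{proof}
Obtain $\hat P$ by applying Theorem~\ref{main} to a solution of \eqref{opt}. If $H(P)=H(\hat P)$, then $P$ is a minimizer too, and the theorem applies to $P$.
\end{proof}

\begin{rema}
Entropy was used only to show that the minimizer is not the midpoint of two distinct couplings. The same proof thus puts every extreme point of $\cC(\bp,\bq)$ into upper triangular form. In particular, it applies to every local minimizer of a strictly concave function on $\cC(\bp,\bq)$.
\end{rema}

\begin{thebibliography}{99}

\bibitem{CGV} F. Cicalese, L. Gargano and U. Vaccaro (2019) \emph{Minimum-entropy couplings and their applications}, arXiv:1901.07530.

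\bibitem{CKQGK} S. Compton, D. Katz, B. Qi, K. Greenewald and M. Kocaoglu (2023) \emph{Minimum-entropy coupling approximation guarantees beyond the majorization barrier}, arXiv:2302.11838.

\bibitem{D} G. B. Dantzig (1951) \emph{Application of the simplex method to a transportation problem}, in Activity Analysis of Production and Allocation, Cowles Commission Monograph 13, Wiley, 359--373.

\bibitem{KSS} M. Kova\v{c}evi\'c, I. Stanojevi\'c and V. \v{S}enk (2015) \emph{On the entropy of couplings}, Inform. and Comput. 242, 369--382; arXiv:1303.3235.

\bibitem{MWWC} Y.-J. Ma, F. Wang, X.-Y. Wu and K.-Y. Cai (2022) \emph{Minimal joint entropy and order-preserving couplings}, arXiv:2206.03676.

\bibitem{MWWC2} Y.-J. Ma, F. Wang, X.-Y. Wu and K.-Y. Cai (2025) \emph{An explicit description of extreme points of the set of couplings with given marginals: with application to minimum-entropy coupling problems}, arXiv:2505.12227.

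\bibitem{Sch} A. Schrijver (1986) \emph{Theory of Linear and Integer Programming}, Wiley.

\bibitem{S} C. E. Shannon (1948) \emph{A mathematical theory of communication}, Bell Syst. Tech. J. 27, 379--423, 623--656.

\bibitem{V} T. Vayer (2026) \emph{On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans}, arXiv:2602.16265.

\end{thebibliography}

\end{document}
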